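# HOW MUCH INITIAL BIAS DOES A FEEDFORWARD NETWORK OF LEARNING AUTOMATA NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The three layer classifier of Thathachar and Phansalkar is started with a bias towards its optimal actions. We ask how large this bias must be if it is to work for every pattern distribution. A common learning parameter $b$ is assumed. It is shown to be enough that the expected number $U$ of automata choosing a wrong action is initially below 1. The expected excess error after $k$ steps is then at most $\max\{9b,\,1/(1+bk)\}/(1-U)^2$, for every network and every distribution. The constant 1 is best possible, already for one hyperplane. An asymptotically sharp threshold is also found for a second layer of $N\ge2$ units on $M$ frozen hyperplanes, when it can represent the Bayes rule, $b\to0$, $M\to\infty$ and $\ln N=o(M)$. The critical initial probability of a wrong action is asymptotic to $\ln(MN)/(MN)$ if $N/\ln M\to\infty$, and to $(\ln\ln\ln M)/M$ if $N$ is fixed.

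## 1. Introduction

A piecewise linear classifier can be built from hyperplanes, AND units and one OR unit. In [1] such a network is trained by learning automata (LA). Each of the $M$ hyperplanes has $m$ weights, and each weight is chosen from a finite set by one LA. The last coordinate of a pattern is 1. Each of the $N$ AND units has $M$ two-action LA, which decide which hyperplane outputs it uses. An empty AND is 1. All the LA receive the same signal $r$, equal to 1 for a correct classification and 0 otherwise.

The analysis in [1] is local. The simulations there start with probability 0.6 on each optimal first layer action and 0.7 on each optimal second layer action. Since the pattern distribution is unknown, it is natural to ask which initial probabilities are good enough for all distributions at once.

Number the LA $v=1,\dots,n$. LA $v$ draws an action $a_v$ from its probability vector $p_v$, independently of the others. Let $f(a)$ be the probability of correct classification under the actions $a$, and let $a^*$ be any maximizer of $f$. The excess error is

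$$\ell(a)=f(a^*)-f(a). \tag{1.1}$$

The expectations of $f$ and $\ell$ under $p$ are written $f(p)$ and $\ell(p)$. An action other than $a_v^*$ is called *wrong*. If $K$ is the number of LA choosing a wrong action, put

$$U=E[K]=\sum_v\bigl(1-p_v(a_v^*)\bigr). \tag{1.2}$$

Three results are proved.

* Every start with $U<1$ works, with an error bound that depends on neither the distribution nor the size of the network (Theorem 2.1).
* For one hyperplane with $m\ge3$ suitable two-valued weights, every start with $U>1$ fails on some separable problem (Theorem 2.2).
* A second layer that learns alone, and can represent the Bayes rule, tolerates more than $U=1$. Its threshold is determined asymptotically for $N\ge2$ and $\ln N=o(M)$ (Theorem 2.3).

Local convergence of teams of LA is studied in [1,3]. Regions of attraction of the associated ODE, the replicator equation, are computed for $2\times2$ coordination games in [4,5]. The two-automata, two-action case of the region $U<1$ is implicit there. The closest work known to us is that of Hirota [6], who gives regions of attraction of strict equilibria for any number of players. Those regions are computed from the payoffs, and the explicit multiplayer ones depend on the payoff gaps. Here the payoffs are unknown and the gaps may be zero, as happens in the example of [1]. The region $U<1$ is the same for all payoffs, and the bound holds for the stochastic algorithm at every step size.

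Section 2 contains the analysis. Numerical examples are given in Section 3 and the conclusions in Section 4.

## 2. ALGORITHM AND ANALYSIS

Every LA uses the $L_{RI}$ algorithm with the same parameter $0<b<1$:

$$p_v(k+1)=p_v(k)+b\,r(k)\,\bigl(e_{a_v(k)}-p_v(k)\bigr), \tag{2.1}$$

where $e_{a_v}$ is the unit vector of the chosen action. Its drift is $b$ times the right side of the ODE

$$\dot p_v=-E\bigl[\ell(a)(e_{a_v}-p_v)\bigr]. \tag{2.2}$$

Two facts are taken from [1, Theorem 2.1 and Lemma 2.2]. For fixed $T$, the state of (2.1) at step $\lfloor T/b\rfloor$ tends in probability, as $b\to0$, to the solution of (2.2) at time $T$. Also, $\ell$ is nonincreasing along (2.2).

The next lemma is the absolute expediency of a team, due to Narendra and Wheeler [2]. A proof is included for completeness.

**Lemma 2.1:** For every $b$, $\ell(p(k))$ is a supermartingale.

**Proof:** For a set $A$ of LA, let $E_Af$ be $f$ averaged over their actions. By multilinearity,

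$$f\bigl((1-b)p+be_a\bigr)=\sum_A(1-b)^{|A|}b^{n-|A|}(E_Af)(a).$$

The coefficients sum to 1, and $E[f\,E_Af]=E[(E_Af)^2]\ge f(p)^2$. Hence the expected change of $f$ in one step, $E\bigl[f(a)\{f((1-b)p+be_a)-f(p)\}\bigr]$, is nonnegative. ∎

Thus $\ell(p(k))$ has an almost sure limit $\ell^b_\infty$.

A start *succeeds* on a problem if $\ell\to0$ along the ODE. Lemma 2.1 and the ODE approximation then give $E\ell^b_\infty\to0$ as $b\to0$.

A start *fails* if, for some $\gamma>0$, the limit of $\ell$ along the ODE is at least $\gamma$ and $\Pr\{\ell_\infty^b\ge\gamma\}\to1$ as $b\to0$.

### The whole network

**Theorem 2.1:** Let the initial value $U_0$ of $U$ be less than 1. Then $\ell(p(t))\le t^{-1}\ln\frac1{1-U_0}$ along the ODE. For the algorithm, for all $b$ and $k$,

$$E\,\ell(p(k))\le\frac{1}{(1-U_0)^2}\max\Bigl\{9b,\ \frac1{1+bk}\Bigr\}. \tag{2.3}$$

**Proof:** Put $\delta=1-U$. We have $\ell(a)=0$ when $K=0$, and $\ell(a)\ge0$ always. Therefore

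$$E[\ell(a)(K-U)]\ge\delta\,\ell(p). \tag{2.4}$$

Along the ODE this says $\dot\delta\ge\delta\ell$. Hence $\int_0^\infty\ell\,dt\le\ln(1/\delta(0))$, and the first claim follows because $\ell$ is nonincreasing.

For the algorithm we may assume $b<1/9$, since otherwise (2.3) is trivial. Let $J_k(p)$ be the value of $E\ell(p(k))$ for the start $p$. By Lemma 2.1, $J_k\le\ell\le1$. Put $s_k=\max\{9b,1/(1+bk)\}$. We show by induction on $k$ that $J_k(p)\le s_k/\delta^2$ for all $p$ with $\delta>0$. The case $k=0$ is clear.

One step changes $U$ by $br(K-U)$. Write this change as $\delta z$. Since $K$ is a sum of independent indicators with mean $U<1$, its variance is at most 1 and its fourth central moment is at most $U+3U^2\le4$. Together with (2.4), this gives

$$Ez\le-b\,\ell(p),\qquad Ez^2\le b^2/\delta^2,\qquad Ez^4\le4b^4/\delta^4.$$

Write $s=s_k$ and $s'=s_{k+1}$. If $z\le\frac12$, then $(1-z)^{-2}\le1+2z+8z^2$. If $z>\frac12$, then $1\le16z^4$. In both cases the induction hypothesis gives

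$$J_k(p(1))\le\frac{s}{\delta^2}(1+2z+8z^2)+16z^4.$$

Taking expectations,

$$\delta^2J_{k+1}(p)\le s-2bs\,\ell(p)+\frac{8b^2s+64b^4}{\delta^2}. \tag{2.5}$$

Suppose that $\delta^2J_{k+1}(p)>s'$. Then $\ell(p)>s'/\delta^2$. Since $s\ge s'\ge9b$ and $b<1/9$, we also have $8b^2s+64b^4\le bss'$. So (2.5) gives

$$s'<s-bss'/\delta^2\le s-bss'.$$

Thus $1/s'>1/s+b$, which contradicts the definition of $s_k$. ∎

**Comment:** The proof applies to any team of LA with a common binary reward. With $b=1/(3\sqrt k)$ the bound is $3/((1-U_0)^2\sqrt k)$. So, for fixed $U_0<1$, expected excess error $\epsilon$ is reached in $O(\epsilon^{-2})$ steps whatever the size of the network.

**Theorem 2.2:** Let $m\ge3$, and let the network output be that of a single hyperplane. Let weight $j$ take the two values $w_j^*$ and $w_j^*+1$, where $w_1^*=-\frac12$ and $w_j^*=\frac1{4m}$ for $j\ge2$. Every start with $U_0>1$ fails on some problem with $m+1$ patterns, all of which $w^*$ classifies without error.

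**Proof:** Let $x^0=(1,\dots,1)$ and $x^1=(1,-1,\dots,-1)$. For $j\ge2$, let $x^j$ have 1 in position $j$, $-1$ in position 1, and $-(4m+1)/(m-2)$ elsewhere. Each of these vectors has $-1<w^*\cdot x<0$.

Let $S$ be the set of wrong LA, so that $w\cdot x=w^*\cdot x+\sum_{l\in S}x_l$. This is never zero. At $x^0$ it is positive exactly when $S\ne\emptyset$. At $x^j$, $j\ge1$, it is positive exactly when $S=\{j\}$. Divide each vector by its last coordinate and label it as $w^*$ does. The division does not change the sets $S$ that cause an error.

Take $0<\epsilon<\min\{U_0-1,\frac12\}$ and $c=1/(m+\epsilon)$. Give $x^0$ probability $c\epsilon$ and each other pattern probability $c$. With $P_i=\Pr\{K=i\}$,

$$\ell(p)=c\epsilon+c(P_1-\epsilon P_0),\qquad P_1\ge UP_0.$$

Consequently,

$$cP_1/2\le\ell(p)-c\epsilon\le cP_1\quad\text{whenever }U\ge1. \tag{2.6}$$

Along the ODE,

$$\dot U=c\{(U-1)P_1-\epsilon UP_0\}\ge c(U-1-\epsilon)P_1.$$

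So $U$ is nondecreasing and $\int P_1\,dt<\infty$. By (2.6) and the monotonicity of $\ell$, we get $\ell\to c\epsilon$ and $P_0,P_1\to0$. In particular $\lim U\ge2$.

Fix $\eta>0$. With probability tending to 1 as $b\to0$, the algorithm reaches a state with $U>\frac32$ and $\ell-c\epsilon<\eta$. Stop it at the first later step with $U\le\frac32$. A step reduces $U$ by at most $bU$, so for $b\le\frac13$ the stopped process has $U\ge1$.

At the stopping step $\Pr\{K\ge2\}\le\frac34$. Hence $P_1\ge\frac18$ and $\ell-c\epsilon\ge c/16$. The stopped process $\ell-c\epsilon$ is a nonnegative supermartingale, so stopping has probability at most $16\eta/c$. If it never occurs, then $\ell^b_\infty\ge c\epsilon$. Since $\eta$ is arbitrary, the start fails. ∎

### The second layer

Now freeze the first layer. Let $q_{ij}$ be the probability that AND unit $i$ uses input $j$. Describe a pattern by the set $Z\subseteq\{1,\dots,M\}$ of inputs equal to 0.

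A *second layer problem* consists of a joint distribution of $Z$ and the class, together with sets $T_1,\dots,T_N$. It is required that the network in which unit $i$ uses exactly the inputs in $T_i$ is a Bayes rule for $Z$. Call $Z$ *positive* if it is disjoint from some $T_i$, and *negative* otherwise. The *$u$-start* gives every wrong action probability $u$:

$$q_{ij}(0)=1-u\ \ (j\in T_i),\qquad q_{ij}(0)=u\ \ (j\notin T_i).$$

The probabilities that unit $i$ outputs 1, and that it alone does so, are

$$F_i(Z)=\prod_{j\in Z}(1-q_{ij}),\qquad G_i(Z)=F_i(Z)\prod_{l\ne i}(1-F_l(Z)).$$

Put $\ell_Z=\prod_i(1-F_i(Z))$ for positive $Z$, and $\ell_Z=1-\prod_i(1-F_i(Z))$ for negative $Z$. Then

$$\ell=\sum_Z\mu(Z)\ell_Z,\qquad \mu(Z)=\Pr\{Z\}\,\bigl|2\Pr\{\text{class }1\mid Z\}-1\bigr|.$$

Every probability vector $\mu$ arises from a noise-free problem: take $m=M+1$, binary patterns, and let hyperplane $j$ test $x_j>\frac12$.

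The ODE is $\dot q_{ij}=-q_{ij}(1-q_{ij})\,\partial\ell/\partial q_{ij}$, that is,

$$\dot q_{ij}=q_{ij}\Bigl\{\sum_{Z\ni j,\ Z\text{ negative}}\mu(Z)G_i(Z)-\sum_{Z\ni j,\ Z\text{ positive}}\mu(Z)G_i(Z)\Bigr\}. \tag{2.7}$$

Define

$$H(s)=\int_0^s\frac{e^t-1}{t}\,dt,\qquad \varphi(s)=\max_{0\le t\le s}(s-t)e^t=\begin{cases}s,&s\le1,\\ e^{s-1},&s\ge1.\end{cases}$$

Let $\lambda=\lambda(M,N)$ be the solution of

$$(N-1)\,H(\varphi(\lambda))=\ln(MN). \tag{2.8}$$

**Theorem 2.3:** Fix $0<\epsilon<1$. Let $M\to\infty$, with $N=N(M)\ge2$. For all large $M$:

(a) If $0<u\le(1-\epsilon)\lambda/M$, the $u$-start succeeds on every second layer problem.

(b) If $\ln N=o(M)$ and $(1+\epsilon)\lambda/M\le u<\frac12$, the $u$-start fails on some noise-free second layer problem.

Moreover, $\lambda\sim\ln\ln\ln M$ if $N$ is fixed, and $\lambda\sim\ln(MN)/N$ if $N/\ln M\to\infty$.

**Comment:** Three exponentials are involved. Negative patterns restore a unit's missing inputs, but they raise the probabilities of its superfluous inputs exponentially. A unit with many superfluous inputs rarely outputs 1, so it needs exponentially many positive patterns to shed them. Meanwhile those patterns raise exponentially the probability that another unit drops an input it needs.

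The following lemmas are used in the proof. The first gives a nonasymptotic condition for success.

**Lemma 2.2:** Let $0<u<\theta<1$ and $\beta_\nu=u(1-u)^{-\nu}/(1-\theta)$. Suppose that $\beta_M<1$ and

$$(N-1)\max_{0\le\nu\le M}H\Bigl(\frac{(M-\nu)\beta_\nu}{1-\beta_\nu}\Bigr)<\ln\frac\theta u. \tag{2.9}$$

Then the $u$-start succeeds on every second layer problem.

**Proof:** Put

$$c_i=\sum_{Z\text{ negative}}\mu(Z)G_i(Z),\qquad d_i=\sum_{Z\cap T_i=\emptyset}\mu(Z)\ell_Z.$$

Let $C_i(t)$ and $D_i(t)$ be their integrals over $[0,t]$, and put $\alpha_i=u\exp\sum_{l\ne i}D_l$. Work on an interval $[0,t_1]$ on which every $\alpha_i\le\theta$. Fix $i$ and let $\nu=|T_i|$. For nonempty positive $Z$,

$$G_i(Z)=\ell_Z\,F_i(Z)/(1-F_i(Z)). \tag{2.10}$$

*Step 1.* Let $j\in T_i$. A positive $Z$ containing $j$ is disjoint from some $T_l$ with $l\ne i$, and it has $F_i(Z)\le1-q_{ij}$. By (2.7) and (2.10),

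$$\frac d{dt}(1-q_{ij})\le(1-q_{ij})\sum_{l\ne i}d_l.$$

Hence $1-q_{ij}\le\alpha_i$.

*Step 2.* If $h=|Z\cap T_i|\ge1$, then $F_i(Z)\le\alpha_i^h$. Also $h\alpha_i^h/(1-\alpha_i^h)\le\alpha_i/(1-\alpha_i)$. Every negative $Z$ meets $T_i$. Therefore

$$\frac d{dt}\sum_{j\in T_i}\ln q_{ij}\ge c_i-\frac{\alpha_i}{1-\alpha_i}\sum_{l\ne i}d_l=c_i-\frac{\dot\alpha_i}{1-\alpha_i}.$$

Integrating and using $q_{ij}\le1$ gives

$$C_i\le-\nu\ln(1-u)-\ln(1-\theta)=\ln(\beta_\nu/u).$$

*Step 3.* We claim that

$$D_i\le H\bigl((M-\nu)\beta_\nu/(1-\beta_\nu)\bigr). \tag{2.11}$$

If $\nu=M$, then $d_i=0$, because $\ell_\emptyset=0$. Otherwise, for $j\notin T_i$ put $x_j=q_{ij}e^{-C_i}\beta_\nu/u$. Step 2 gives $x_j\ge q_{ij}$, and (2.7) gives

$$\dot x_j\le-x_j\sum_{Z\ni j,\ Z\cap T_i=\emptyset}\mu(Z)G_i(Z).$$

In particular $q_{ij}\le x_j\le x_j(0)=\beta_\nu$.

For nonempty $Z$ disjoint from $T_i$, put $W_Z=\sum_{j\in Z}x_j/(1-\beta_\nu)$. Let $W$ be the same sum over all $j\notin T_i$. Since $-\ln(1-q)\le q/(1-q)$, we have $F_i(Z)\ge e^{-W_Z}$. The function $s/(e^s-1)$ is decreasing, so (2.10) gives

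$$\dot W\le-\sum_{\emptyset\ne Z,\ Z\cap T_i=\emptyset}\mu(Z)\ell_Z\frac{W_Z}{e^{W_Z}-1}\le-d_i\frac W{e^W-1}.$$

Thus $\frac d{dt}H(W)\le-d_i$, which proves (2.11).

*Step 4.* By (2.9) and (2.11), $\alpha_i(t_1)<\theta$ for every $i$. By continuity, the bounds above hold for all time.

For negative $Z$, Step 1 gives $F_l(Z)\le\theta$ for every $l$. Hence $\ell_Z\le\sum_iF_i(Z)\le(1-\theta)^{1-N}\sum_iG_i(Z)$. It follows that

$$\ell\le\sum_id_i+(1-\theta)^{1-N}\sum_ic_i.$$

So $\ell$ is integrable. Being nonincreasing, it tends to 0. ∎

To prove failure, patterns will be made to act one after another by giving them very different probabilities. The next two lemmas justify this.

Consider the ODE $\dot q_v=-q_v(1-q_v)\,\partial\ell/\partial q_v$ for a multilinear function $\ell$ on a cube. Distances are taken in the sum norm. A coordinate is *fixed* on a face if it is identically 0 or identically 1 there. To *flip* it is to exchange these values.

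A point $\bar q$ is a *lock* of $\ell$ if $\ell$ is constant on the smallest face containing $\bar q$, and flipping any one fixed coordinate of $\bar q$ strictly increases $\ell$.

Two observations will be used. First, the vector field vanishes on a face where $\ell$ is constant, so it is bounded by a multiple of the distance to that face. Second, near a point at which flipping a fixed coordinate increases $\ell$, that coordinate approaches its fixed value at an exponential rate bounded away from zero.

**Lemma 2.3:** Let $\ell_1,\dots,\ell_S$ be nonnegative and multilinear, and let $q^0$ be an interior point. Suppose that the trajectory of $\ell_s$ from $q^{s-1}$ converges to $q^s$, for each $s$. Let $\Phi_s$ be the smallest face containing $q^s$. Assume that, for each $s\ge1$:

(i) $\ell_s=0$ on $\Phi_s$;

(ii) flipping in $q^S$ any one coordinate fixed on $\Phi_s$ but not on $\Phi_{s-1}$ makes $\ell_s$ positive.

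Let $g$ be multilinear and constant on $\Phi_S$. Then some combination of $\ell_1,\dots,\ell_S,g$ with positive coefficients has a trajectory from $q^0$ that converges to a lock of this combination in $\Phi_S$.

**Proof:** Faces are invariant, so the $\Phi_s$ decrease. We construct, for $s=S,\dots,0$, a positive combination $g_s$ of $\ell_{s+1},\dots,\ell_S,g$ with the following property. Its trajectory from $q^s$ converges to a point in the relative interior of $\Phi_S$, and that point is a lock of $g_s$ regarded as a function on the cube $\Phi_s$.

Take $g_S=g$. Given $g_s$, with limit point $\tilde q$, work in the cube $\Phi_{s-1}$ and put $g_{s-1}=\ell_s+\epsilon g_s$. Let $\sigma$ be the distance to $\Phi_s$, and let $\sigma+\tau$ be the distance to $\Phi_S$. Below, $C$ and $\kappa$ are positive constants independent of small $\epsilon$.

Let $\Gamma$ be the closure of the trajectory of $g_s$ from $q^s$. Each point of $\Gamma$ lies in the relative interior of $\Phi_s$ or of $\Phi_S$. A nonnegative multilinear function that is positive at $q^S$ is positive on both these relative interiors. So the flips in (ii) make $\ell_s$ positive at every point of $\Gamma$. By compactness there is a neighbourhood $\Omega$ of $\Gamma$ on which the flow of $g_{s-1}$ satisfies

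$$\dot\sigma\le-\kappa\sigma.$$

Near $\tilde q$ it also satisfies

$$\dot\tau\le-\kappa\epsilon\tau+C\sigma,\qquad |\dot q|\le C(\sigma+\epsilon\tau).$$

Integrating these inequalities, a trajectory that starts near $\tilde q$ has length at most a constant times its initial value of $\sigma+\tau$, uniformly in $\epsilon$. Hence there is an open neighbourhood $\Omega'$ of $\tilde q$, independent of $\epsilon$, from which all trajectories stay near $\tilde q$ and converge to the relative interior of $\Phi_S$. Their limits are locks of $g_{s-1}$.

It remains to reach $\Omega'$. Choose $T_2$ at which the trajectory of $g_s$ from $q^s$ is in $\Omega'$. Given $\eta>0$, choose $T_1$ at which the trajectory of $\ell_s$ from $q^{s-1}$ is within $\eta$ of $q^s$. For small $\epsilon$, the trajectory $q(t)$ of $g_{s-1}$ from $q^{s-1}$ is within $2\eta$ of $q^s$ at time $T_1$.

From then on, while $q$ stays in $\Omega$, the field of $\ell_s$ contributes a total displacement of at most $C\int\sigma\,dt\le2C\eta/\kappa$. By Gronwall's inequality, $q(T_1+t/\epsilon)$ is within $O(\eta)$ of the trajectory of $g_s$ at time $t$, for $0\le t\le T_2$. The implied constant is independent of $\epsilon$ and $\eta$. For small $\eta$, therefore, $q$ stays in $\Omega$ and enters $\Omega'$. ∎

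**Lemma 2.4:** Suppose that the ODE (2.7) converges from a given start to a lock $\bar q$ with $f(\bar q)>0$. Then, from that start, $\Pr\{\ell_\infty^b=\ell(\bar q)\}\to1$ as $b\to0$.

**Proof:** Let $\sigma$ be the distance to the smallest face containing $\bar q$. In a fixed ball about $\bar q$, the algorithm satisfies $E[\sigma(k+1)\mid q(k)]\le(1-\kappa b)\sigma(k)$, and its drift has norm at most $Cb\sigma$.

Fix a small $\eta>0$. With probability tending to 1, the algorithm comes within $\eta$ of $\bar q$. Run it for $\lceil b^{-3/2}\rceil$ more steps, stopping if it leaves the ball. The norms of the drifts have expected sum at most $C\eta/\kappa$. By Doob's inequality, the maximum of the martingale part has $L^2$ norm $O(b^{1/4})$. So the ball is left with probability $O(\eta)+o(1)$. Since $(1-\kappa b)^{b^{-3/2}}=o(b^2)$, this period ends with $\sigma\le b^2$ with probability $1-O(\eta)-o(1)$.

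Only rewarded steps change the state. Call a step *stray* if some LA with a fixed coordinate takes the action that has probability zero at $\bar q$. When $\sigma\le\frac12$ we have $f(q)\ge f(\bar q)/2$. So the next rewarded step exists, and it is stray with probability at most $2\sigma/f(\bar q)$.

A rewarded step that is not stray multiplies $\sigma$ by $1-b$. The probability that any later rewarded step is stray is therefore at most $2b/f(\bar q)$. If none is, then $\sigma\to0$ and $\ell\to\ell(\bar q)$. Now let $\eta\to0$. ∎

**Comment:** The last step is the familiar reason why an $L_{RI}$ automaton can lose an action for ever; see [7].

**Lemma 2.5:** Let $N\ge2$, $0<u<\frac12$ and $L=\lceil\log_2N\rceil$. Let $\nu\ge0$ and $\rho\ge1$ be integers with $\nu+\rho\le M-2-3L$. Suppose that $\beta=u(1-u)^{-\nu}<1$ and

$$(N-1)\int_0^\beta\frac{(1-s)^{-\rho}-1}{s}\,ds>\ln\frac1u. \tag{2.12}$$

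Then the $u$-start fails on some noise-free second layer problem.

**Proof:** Divide the inputs as follows.

* There are $3L$ *guards* $(h,e)$, with $1\le h\le L$ and $e\in\{0,1,2\}$.
* There are two special inputs $j_0$ and $j_1$.
* There is a set $A$ of size $\nu$ and a set $R$ of size $\rho$.
* Any remaining inputs belong to no $T_i$ and to no pattern $Z$.

Give the units $i<N$ distinct binary words of length $L$, and give unit $N$ the word $22\cdots2$. Let $O_i$ consist of the guards $(h,e)$ such that $e$ is letter $h$ of the word of unit $i$. Let $B_i$ consist of all the other guards. Put

$$T_i=O_i\cup A\quad(i<N),\qquad T_N=O_N\cup\{j_0\}.$$

We apply Lemma 2.3 to the following stages, in order. By (2.7), a single pattern $Z$ multiplies all the $q_{ij}$ of unit $i$ with $j\in Z$ by a common factor. It does not move a unit with $F_i(Z)=0$.

*1. Fixing the guards.* For each $h$ in turn, use $Z=\{(h,0),(h,1),(h,2)\}$. This is negative, and it contains exactly one element of each $T_i$. Each $G_i(Z)$ is integrable in time, and each $F_l(Z)$ is decreasing and below 1. Hence $F_i(Z)\to0$. In each unit the coordinate starting at $1-u$ tends to 1, and the other two tend to $u/(1-u)<1$.

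After these stages, a pattern containing $B_i$ has $F_l=0$ for all $l\ne i$.

*2. Removing superfluous inputs.* For each $i<N$ use the positive pattern $B_i\cup\{j_0\}$. Then use the positive pattern $B_N\cup A\cup R$ for unit $N$. Each pattern moves only the unit concerned, and it sends all that unit's coordinates in the pattern to 0.

*3. Raising the inputs in $R$.* For each $i<N$ and each $j\in A$ in turn, use the negative pattern $B_i\cup\{j\}\cup R$. Only unit $i$ moves. Since $\beta<1$, the coordinate $q_{ij}=1-u$ is the strictly largest of those scaled, so it tends to 1. The coordinates in $R$ are multiplied by $1/(1-u)$.

After these stages, $q_{ij}=\beta$ for all $i<N$ and $j\in R$. The coordinates $q_{Nj_0}=1-u$ and $q_{Nj_1}=u$ have not moved.

*4. Making unit $N$ drop $j_0$.* In a single stage, use the sum of $\ell_{Z_i}$ over $i<N$, where

$$Z_i=(B_i\cap B_N)\cup\{j_0\}\cup R.$$

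The pattern $Z_i$ is disjoint from $T_i$, so it is positive. It contains an element of $O_l$ for every $l\ne i,N$, so only units $i$ and $N$ can output 1 on it.

By symmetry, the $q_{ij}$ with $i<N$ and $j\in R$ keep a common value $x$. Put $\alpha=1-q_{Nj_0}$. Then $F_i(Z_i)=(1-x)^\rho$ and $F_N(Z_i)=\alpha$, and (2.7) becomes

$$\dot x=-x(1-x)^\rho(1-\alpha),\qquad \dot\alpha=(N-1)\,\alpha(1-\alpha)\{1-(1-x)^\rho\}.$$

It follows that

$$\ln\frac\alpha u=(N-1)\int_x^\beta\frac{(1-s)^{-\rho}-1}{s}\,ds.$$

Since $\alpha\le1$, condition (2.12) keeps $x$ bounded away from 0. Therefore $\alpha\to1$, and $x$ has a limit in $(0,\beta)$.

*5. Making unit $N$ adopt $j_1$.* Use the negative pattern $B_N\cup\{j_0,j_1\}$. Only $q_{Nj_1}$ moves, and it tends to 1.

In every stage the loss vanishes on the face reached, so (i) of Lemma 2.3 holds. For (ii), flip at the final point one coordinate that was fixed in a given stage. The loss of that stage becomes:

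| Stage type | Loss after the flip |
|---|---|
| 1, 2 or 5 | $1$ |
| 3 | $(1-x)^\rho$ |
| 4 | $(N-1)\{1-(1-x)^\rho\}$ |

Here $x\in(0,1)$ is the limit found in stage 4, so all these values are positive.

Finally, let $g=\ell_Z$ for $Z=B_N\cup\{j_1\}$. This pattern is disjoint from $T_N$, so it is positive. On the final face no unit outputs 1 on it, so $g=1$ there.

Lemma 2.3 now supplies positive weights for the patterns. Normalize them to sum to 1, which only rescales time. For the resulting noise-free problem, the ODE converges to a lock at which $\ell=\mu(B_N\cup\{j_1\})\in(0,1)$ and $f=1-\ell>0$. By Lemma 2.4 the start fails. ∎

**Proof of Theorem 2.3:** The functions $H$ and $\varphi$ are increasing and convex, and they vanish at 0. Also $H(s)\ge s$ for all $s$, and $H(s)\le2s$ for $s\le1$. So for $M\ge4$, (2.8) gives

$$\frac1N\le\lambda\le\varphi(\lambda)\le\frac{\ln(MN)}{N-1}\le\ln(2M),\qquad e^\lambda\le e\ln(2M).$$

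Hence

$$(1-o(1))\ln(MN)\le\ln(M/\lambda)\le\ln(MN). \tag{2.13}$$

Also, uniformly in $u\le2\lambda/M$ and $\nu\le M$,

$$(1-u)^{-\nu}=(1+o(1))e^{\nu u},\qquad ue^{Mu}=o(1). \tag{2.14}$$

(a) Take $\theta=\epsilon/2$ in Lemma 2.2. By (2.14), $\beta_M=o(1)$. By (2.14) and convexity, for large $M$,

$$\frac{(M-\nu)\beta_\nu}{1-\beta_\nu}\le(1+o(1))\frac{\varphi(Mu)}{1-\theta}\le(1+o(1))\frac{1-\epsilon}{1-\epsilon/2}\,\varphi(\lambda)\le(1-\epsilon/2)\varphi(\lambda).$$

So the left side of (2.9) is at most $(1-\epsilon/2)\ln(MN)$. By (2.13), the right side is at least $(1-o(1))\ln(MN)$. Lemma 2.2 applies.

(b) Put $u_0=(1+\epsilon)\lambda/M$ and $M'=M-2-3L=(1-o(1))M$. Take

$$\rho=\min\{M',\lfloor1/u_0\rfloor\},\qquad \nu_0=M'-\rho,\qquad \beta_0=u_0(1-u_0)^{-\nu_0}.$$

By (2.14), $\beta_0=o(1)$. In either case of the minimum defining $\rho$, for large $M$,

$$\rho\beta_0\ge\rho u_0e^{\nu_0u_0}\ge(1-u_0)\varphi(M'u_0)\ge(1+\epsilon/2)\varphi(\lambda).$$

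Thus $(N-1)H(\rho\beta_0)>\ln(MN)\ge\ln(1/u_0)$.

Given $u_0\le u<\frac12$, take the least $\nu\ge0$ for which $\beta=u(1-u)^{-\nu}\ge\beta_0$. Then $\nu\le\nu_0$, and $\beta\le\max\{u,2\beta_0\}<1$. Since $(1-s)^{-\rho}\ge e^{\rho s}$, the integral in (2.12) is at least $H(\rho\beta_0)$. So (2.12) holds and Lemma 2.5 applies.

Finally, $\ln H(s)\sim s$ as $s\to\infty$. For fixed $N$, (2.8) therefore gives $\varphi(\lambda)\sim\ln\ln M$, and so $\lambda\sim\ln\ln\ln M$. If $N/\ln M\to\infty$, then $\ln(MN)/(N-1)\to0$. Since $H(s)\sim s$ at 0, this gives $\lambda\sim\ln(MN)/N$. ∎

## 3. NUMERICAL EXAMPLES

The figures in this section are computed from the results above, not simulated.

The network simulated in [1] has 15 LA. With a common learning parameter, any bias above $14/15$ succeeds for every pattern distribution. With bias $29/30$ and $b=0.001$, (2.3) bounds the expected excess error by $0.036$ at every step from 111,000 onwards.

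Neither of the biases used in [1] is safe for all problems.

* A hyperplane with three weights and bias 0.6 has $U_0=1.2$. With the value sets of Theorem 2.2, it fails on a separable problem with four patterns.
* For the second layer, take $N=2$, $u=0.3$, $\nu=0$ and $\rho=3$. The first three terms in the power series of the integral in (2.12) sum to $0.9+0.27+0.09=1.26$, which exceeds $\ln(1/0.3)\approx1.204$. So bias 0.7 fails on a noise-free problem with two AND units and eight hyperplanes.

These are worst cases, and they do not contradict the successful runs reported in [1] for its particular problem.

## 4. CONCLUSIONS

A distribution-free guarantee holds as soon as fewer than one automaton is expected to start wrong. The error bound is then independent of the size of the network, and the constant 1 cannot be increased for a single hyperplane. For a second layer that learns alone and can represent the Bayes rule, the threshold is given by (2.8) when $N\ge2$ and $\ln N=o(M)$. Even with two AND units, no fixed bias is enough as the number of hyperplanes grows.

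The counterexamples show that the excess error stays positive. They do not show that it is large, and in Lemma 2.5 it may be extremely small. The exact threshold when both layers learn together, and the effect of unequal learning parameters, are not determined here.
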